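\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\TM}[2]{#1^{(#2)}}
\newcommand{\tm}[1]{\TM{#1}{t}}

\begin{document}
\title{Best-Type Rewards, Patient Participation, and the Limits of Self-Restraint:\\
A Factorial Law for the Largest-Share Index in Mature Blockchains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When concentration lowers the value of a token, large holders have a reason to step back and let others earn rewards. We ask how much decentralization this self-restraint can sustain. We use the repeated participation game of Ferraioli, Penna, Schneider and Ventre, in which the most capable participant receives each new token, and study fully rational players with discount factor $\delta$ and horizon $H=1/(1-\delta)$. Throughout, the $n$ players declare participation sequentially, and initial stakes are sufficiently large.

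Our main result concerns tokens whose value is a concave increasing function of the \emph{largest-share index}, the integer part of the participating stake divided by its largest holding. Suppose that initial stakes are equal or, more generally, ordered like capabilities. If some set of players has index at least $K$ infinitely often along a subgame-perfect equilibrium, then $(K-1)\,(K-1)!<6H$, whatever the number of players. For a linear token value this is tight up to a factor $e^{O(K)}$. The largest sustainable index, over all such initial stakes with at most $n$ players, is then $(1+o(1))\min\{\ln H/\ln\ln H,\ 2\sqrt{n/\ln n}\}$.

For concave functions of the Nakamoto index, without the order assumption, we prove a weaker bound: a set of rounds of positive upper density has index below $H+2$. Sufficiently steep token values escape both bounds.
\end{abstract}

\section{Introduction}
A protocol that always rewards its most capable participant performs well, but it hands that participant a growing share of the stake. One may hope that the market corrects this. A dominant holder loses the most when concentration depresses the token, so she should limit herself without being told to.

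Ferraioli, Penna, Schneider and Ventre~\cite{FPSV} introduced a repeated game in which this hope can be tested. They show that myopic players let the best-type policy fall to minimum decentralization, and that a behavioral form of lookahead partly repairs the damage. They conclude that reward rules have to react to concentration. They leave the game with fully rational players open, and the conclusion depends on that case. Self-restraint is an investment, so the failure might be caused by myopia alone. If long-term investors kept the system decentralized by themselves, the designer could simply pursue performance.

We show that patience does prevent complete collapse. We then determine how much more it achieves when the market prices the share of the largest participant. In that setting, the horizon needed to sustain decentralization $K$ grows like $K!$.

\smallskip\noindent\emph{Our contributions.}
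All results assume sequential declarations and a mature system, meaning that initial stakes exceed a threshold depending on the number of players, the discount factor and the token-value function. They hold in every subgame-perfect equilibrium.
\begin{description}[topsep=3pt,itemsep=1pt,leftmargin=0pt]
\item[Equilibrium structure.] Equilibrium play nearly maximizes the discounted token value (Lemma~\ref{lem:value}). Suppose the value is a concave function of the largest-share index and stakes are initially ordered like types. Then they stay ordered (Lemma~\ref{lem:order}), and the best available index never exceeds an earlier value by more than one (Lemma~\ref{lem:ratchet}).
\item[General bounds.] For both the Nakamoto and the largest-share index, any positive discount factor keeps an index of at least $2$ recurring, if it is available initially. Sufficiently steep token values do the same for higher indices. With a concave value, no set of players reaches index $H+2$ in a set of rounds of positive upper density (Theorem~\ref{thm:general}).
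\item[A factorial law.] For a concave function of the largest-share index and ordered initial stakes, sustaining index $K$ requires a horizon above $(K-1)(K-1)!/6$ and about $\frac12K^2\ln K$ players (Theorem~\ref{thm:upper}). For the linear value we construct initial stakes from which every equilibrium sustains index $K$, with horizon $K!\,e^{O(K)}$ and asymptotically the same number of players (Theorem~\ref{thm:ladder}). This determines the sustainable index up to a factor $1+o(1)$ (Corollary~\ref{cor:law}).
\end{description}
For instance, under the assumptions of Theorem~\ref{thm:upper}, a horizon of $10^9$ rounds leaves no set of players with a long-run largest-share or Nakamoto index above $13$, even if the game starts with arbitrarily many equal holders. From the same start, sharing the reward equally keeps the largest-share index at $n$ forever.

\section{Related Work}
\emph{Participation games.} Single-shot participation games were introduced by Chaidos, Kiayias and Markakis~\cite{CKM}; see also~\cite{KKMS,Zhang}. The repeated game, its stage utilities and the policies we study come from~\cite{FPSV}. We also borrow from that paper the idea of examining the weakest player who wins infinitely often, and the fact that equal increments do not reduce decentralization. Its players with asymmetric lookahead judge abstention by the value at the time they return, and do not maximize a discounted payoff.

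\smallskip\noindent\emph{Stakeholders who care about the system.} Saleh~\cite{Saleh} shows how exposure to the token price disciplines validators when rewards are modest. Azouvi and Hicks~\cite{AH} put decentralization into the utilities of an effort game. Penna and Schneider~\cite{PS} consider forward-looking validators in a finite-horizon game with an exogenous price. We know of no earlier bound relating long-run decentralization in the game of~\cite{FPSV} to the discount factor.

\smallskip\noindent\emph{Limits and measures of decentralization.} Known obstacles include the lack of Sybil costs~\cite{Kwon} and cost asymmetries~\cite{AW}. The obstacle here appears with fixed identities, no costs, and players who all want the same outcome. The share of the largest entity is the $1$-concentration ratio, a standard measure surveyed in~\cite{SoK} together with the Nakamoto index. Our index is its rounded reciprocal.

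\smallskip\noindent\emph{Games of common interest.} Lagunoff and Matsui~\cite{LM} showed that asynchronous moves select efficient play in repeated coordination games; see also~\cite{Takahashi}. Lemma~\ref{lem:value} is a perturbed version of this idea. Most of our work lies in analyzing the control problem that it leaves. The proof of Lemma~\ref{lem:order} uses an integer form of the greatest convex minorant from isotonic regression~\cite{BBBB}.

\section{Model and Preliminaries}
There are $n\ge2$ players with distinct public types. We number them from weakest to strongest, reversing the order of~\cite{FPSV}, and write $[j]=\{1,\dots,j\}$. At the start of round $t\ge1$, player $i$ holds $\tm{\sigma_i}$ tokens. The players then declare, one at a time and in any prescribed order, whether they participate. All declarations are public. Let $\tm P$ be the set of participants.

Unless stated otherwise, the monetary policy is the best-type policy $\mu^*$: the winner $\max\tm P$ receives one new token. For comparison we also use $\mu^{\mathrm{all}}$, which divides the token equally among the participants. No token is issued if $\tm P$ is empty.

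\smallskip\noindent\emph{Decentralization.} The \emph{index} of round $t$ is $\tm d=d(\tm\sigma_{\tm P})$, where $d$ is one of the following measures and the empty set has index $0$.

\begin{definition}
The \emph{largest-share index} of a nonempty set $P$ is $\lfloor\sum_{i\in P}\sigma_i/\max_{i\in P}\sigma_i\rfloor$. For $\tau\in(0,1)$, its \emph{$\tau$-decentralization index} is the least number of members who together hold more than a $\tau$ fraction of its stake. The case $\tau=1/2$ is the \emph{Nakamoto index}.
\end{definition}

Thus the largest-share index is at least $k$ exactly when no participant holds more than a $1/k$ share.

\begin{definition}
The \emph{capacity} at round $t$ is $\tm M=\max_{P\subseteq[n]}d(\tm\sigma_P)$. The \emph{sustained index} of a path of play is $K_\infty=\limsup_t\tm M$.
\end{definition}

An upper bound on $K_\infty$ applies to every set of players in every sufficiently late round. Moreover, the capacity for the largest-share index bounds the Nakamoto index of every set. Indeed, let $P$ have Nakamoto index $k\ge2$, and let $b$ be its $(k-1)$-st largest stake. The members outside the top $k-1$ hold at least $(k-1)b$ in total. Deleting the top $k-2$ therefore leaves a set with largest-share index at least $k$.

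\smallskip\noindent\emph{Utility and Behavioral Model.} The token value is $v(\tm d)$, where $v\colon\{0,\dots,n\}\to\mathbb R_{\ge0}$ is strictly increasing. Put $\Delta_k=v(k)-v(k-1)$ and $\Delta=\min_k\Delta_k$. We call $v$ \emph{concave} if $\Delta_2\ge\dots\ge\Delta_n$. Player $i$ maximizes the expected discounted sum of the stage utilities of~\cite{FPSV},
\[
\sum_{t\ge1}\delta^{t-1}\,\TM{\sigma_i}{t+1}\,v(\tm d),\qquad 0<\delta<1 .
\]
The \emph{horizon} is $H=1/(1-\delta)$. The game has perfect information and is continuous at infinity, so subgame-perfect equilibria exist~\cite{FL}. An \emph{equilibrium path} is a play all of whose initial segments have positive probability in one such equilibrium, pure or mixed.

\begin{assumption}[Mature system]\label{ass:mature}
Initial stakes are integers no smaller than the constant $L=L(n,\delta,v)$ given in Appendix~\ref{app:proofs}.
\end{assumption}

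This assumption is in force throughout. Like the alignment assumption of~\cite{FPSV}, it says that holdings are large relative to new rewards. We call a profile \emph{ordered} if $\sigma_1\le\dots\le\sigma_n$. Some results also need the following.

\begin{assumption}[Largest-share pricing]\label{ass:main}
The measure $d$ is the largest-share index, $v$ is concave, and the initial profile is ordered.
\end{assumption}

\section{Equilibria Characterization}
Appendix~\ref{app:proofs} also fixes a tolerance $\varepsilon<\min\{1,(1-\delta)\Delta\}$ and an integer $N>\max\{n,H\}$. The \emph{window} at round $t$ consists of rounds $t,\dots,t+N-1$, and we denote their indices by $d_0,\dots,d_{N-1}$. A \emph{plan} is any sequence of $N$ participation sets played from $\tm\sigma$.

\begin{lemma}\label{lem:value}
Under $\mu^*$ or $\mu^{\mathrm{all}}$, at every round of an equilibrium path, every plan with indices $d'_0,\dots,d'_{N-1}$ satisfies
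\begin{equation}\label{eq:opt}
\sum_{r<N}\delta^r\big(v(d'_r)-v(d_r)\big)\le\varepsilon .
\end{equation}
\end{lemma}

So the players act almost as a single owner of the token would. In particular, under $\mu^{\mathrm{all}}$ with equal initial stakes, everyone always participates and the largest-share index stays at $n$.

\begin{remark}
Our proofs use equilibrium only through~\eqref{eq:opt}. If a path violates~\eqref{eq:opt}, then by Assumption~\ref{ass:mature} every player strictly prefers the plan. Hence the results also hold, however moves are timed, for every path whose continuations are Pareto efficient. We make no claim about the other equilibria of the simultaneous-move game.
\end{remark}

Players are free to form any participation set, and a weak player could use this freedom to overtake a stronger one. This does not happen.

\begin{lemma}\label{lem:order}
Under Assumption~\ref{ass:main}, every profile on an equilibrium path is ordered, and a round won by $j$ has the index of the set $[j]$.
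\end{lemma}
\begin{proof}[Proof idea]
Replace the prefix sums of the stakes by their greatest integer convex minorant. This turns any plan into an ordered one that is at least as good for every concave value and every stopping time.
\end{proof}

Up to choices that affect neither the winner nor the index, equilibria thus have the cutoff form found in~\cite{FPSV} for myopic players. The next lemma says that lost decentralization is essentially never recovered.

\begin{lemma}\label{lem:ratchet}
Under Assumption~\ref{ass:main}, on every equilibrium path $\TM M{t'}\le\tm M+1$ for all $t'\ge t$.
\end{lemma}

\section{On the Decentralization That Patience Sustains}
\subsection{General Bounds}
We begin with a result that needs neither the largest-share index nor ordered stakes.

\begin{theorem}\label{thm:general}
Let $d$ be the largest-share index or a $\tau$-decentralization index, and consider any equilibrium path.
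\begin{enumerate}[label=(\roman*),topsep=1pt,itemsep=1pt]
\item If $2\le K\le\TM M1$ and
\begin{equation}\label{eq:cliff}
\delta^{n-1}\big(v(K)-v(1)\big)>H\big(v(K-1)-v(1)\big),
\end{equation}
then every window contains a round of index at least $K$.
\item If $v$ is concave, the rounds with $\tm M<H+2$ have positive upper density.
\end{enumerate}
\end{theorem}

Condition~\eqref{eq:cliff} always holds for $K=2$, so the permanent collapse of myopic play disappears for every $\delta>0$. It holds for all $K$ if $v(k)=\Lambda^k$ with $\Lambda$ large. Some restriction on $v$ is therefore necessary in any upper bound.

\subsection{A Factorial Barrier}
A bound of $H+2$ leaves open that long horizons sustain a great deal of decentralization. Our main theorem excludes this under largest-share pricing.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:main}, the sustained index $K=K_\infty$ of every equilibrium path satisfies
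\[
(K-1)\,(K-1)!<6H\qquad\text{and}\qquad n\ge\sum_{k=3}^{K-1}(k-1)\ln\frac k3 .
\]
\end{theorem}
\begin{proof}[Proof sketch]
Consider a late round won by the weakest player who wins infinitely often. Its index is $1$. For each $k$, the players had an alternative: stop supporting everyone below the first player $a$ who is near index $k+1$, and let $a$ win at index $k$. This would lift all low rounds to index $k$, and would cost only the wins of $a$ at index $k+1$. Each of those wins needs $k$ tokens of support. Since the alternative was rejected, rounds of index at most $k$ must be about $k$ times more frequent in the window than rounds of lower index. Multiplying these ratios gives a factorial, which has to fit into the horizon. This bounds the capacity at one round, and Lemma~\ref{lem:ratchet} extends the bound to all later rounds.
\end{proof}

By Lemma~\ref{lem:value}, this is not a coordination failure. The players give up one level after another because each step raises the discounted value of their token.

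\subsection{Ladders That Attain the Barrier}
The proof of Theorem~\ref{thm:upper} suggests what a stable profile looks like. It should contain, for each $k$, a run of about $k\ln k$ players who sit exactly at index $k$. We call such a profile a \emph{ladder}.

\begin{example}
Let $v(k)=k$, and take stakes $(10,10,20,20)$ with the largest-share index. The sets $[4],[3],[2],[4],[3],[1]$, played in this order, have indices $3,2,2,3,2,1$ and lead to $(11,11,22,22)$. The cycle can be repeated forever. Its average index $13/6$ exceeds the index $2$ obtained for a while by letting player $4$ keep winning.
\end{example}

\begin{theorem}\label{thm:ladder}
Let $d$ be the largest-share index and $v(k)=k$. For every $K\ge2$ there is an ordered integer profile $x$ on $n\le K+\frac12K^2\ln(4K)$ players with the following property. Suppose that
\[
H\ge3\cdot10^5\,K^3n^2\,8^KK!
\]
and that the initial profile is a sufficiently large integer multiple of $x$. Then every equilibrium path has $\tm M\in\{K-1,K\}$ in all rounds, has index $K$ infinitely often, and satisfies $\liminf_{T}\frac1T\sum_{t\le T}\tm d>K-1$.
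\end{theorem}
\begin{proof}[Proof sketch]
We price the slack of each player so that the discounted value of any plan is a constant minus the priced slack and minus the number of rounds below target. All prices are positive and less than one. Hence neither hoarding slack nor overdrawing it pays, and the path keeps returning to a fixed neighborhood of the ray through $x$.
\end{proof}

Stirling's formula and the estimate $\sum_{k=3}^{K-1}(k-1)\ln(k/3)\sim\frac12K^2\ln K$ now give the law.

\begin{corollary}\label{cor:law}
Let $d$ be the largest-share index and $v(k)=k$. Let $K^*(n,H)$ be the largest sustained index over all mature ordered initial profiles with at most $n$ players and all their equilibrium paths. As $\min\{n,H\}\to\infty$,
\[
K^*(n,H)=(1+o(1))\min\Big\{\frac{\ln H}{\ln\ln H},\ 2\sqrt{\frac n{\ln n}}\Big\}.
\]
The same holds if the index must be sustained on every equilibrium path of the chosen profile.
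\end{corollary}

\section{Conclusions}
\begin{table}[h]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Index & Token value & Initial stakes & Outcome under $\mu^*$ & Result\\
\midrule
either & satisfies~\eqref{eq:cliff} & capacity $\ge K$ & index $\ge K$ recurs & Thm~\ref{thm:general}(i)\\
either & concave & any & capacity $<H+2$ recurs & Thm~\ref{thm:general}(ii)\\
largest-share & concave & ordered & $(K_\infty-1)(K_\infty-1)!<6H$ & Thm~\ref{thm:upper}\\
largest-share & linear & ladder & $K_\infty=K$ if $H\ge K!\,e^{O(K)}$ & Thm~\ref{thm:ladder}\\
\bottomrule
\end{tabular}
\caption{Results for mature systems with sequential declarations.}\label{tab:summary}
\end{table}

Table~\ref{tab:summary} collects our findings. Under largest-share pricing, the case made in~\cite{FPSV} for changing the reward rule survives full rationality. Patient players avoid the worst outcome, but they sustain an index of order at most $\ln H/\ln\ln H$, whereas equal sharing from equal stakes sustains $n$.

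Three questions remain open. When the token is priced by the Nakamoto index itself, we have proved only the linear bound of Theorem~\ref{thm:general}. Our lower bound uses designed initial stakes, and we do not know whether equal stakes attain it. Finally, our maturity threshold is large, so the results do not cover systems that issue a substantial part of their supply within the players' horizon.

\appendix
\section{Proofs}\label{app:proofs}
We fix the constants in the following order. Take $0<\varepsilon<\min\{1,(1-\delta)\Delta\}$, and smaller than the difference between the two sides of~\eqref{eq:cliff} for each $K$ that satisfies it. Take an integer $N>\max\{n,H\}$ with $\delta^NHv(n)\le\varepsilon/2$. Finally take
\[
L>\max\{4n\,v(n)H^4/\varepsilon,\ 7n^2N,\ 2^n+N\}.
\]
A profile is \emph{near} $\sigma$ if it arises from $\sigma$ by adding at most $N$ tokens. For any set of players, the ratio of total to largest stake at such a profile is within $nN/L$ of its value at $\sigma$. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

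Let $R$ be the random variable with $\Pr[R=r]=(1-\delta)\delta^{r-1}$ for $1\le r<N$ and $\Pr[R=N]=\delta^{N-1}$. For any numbers $\xi_r$,
\begin{equation}\label{eq:abel}
\sum_{r<N}\delta^r\xi_r=\E\sum_{r<R}\xi_r .
\end{equation}
Say that a plan \emph{dominates} the window if $d'_0>d_0$ and every partial sum of $v(d'_r)-v(d_r)$ is nonnegative. By~\eqref{eq:abel} such a plan gains at least $(1-\delta)\Delta>\varepsilon$, so Lemma~\ref{lem:value} rules it out. In particular, no round of an equilibrium path is empty: deleting the empty rounds and appending singletons would give a dominating plan.

\subsection{Proof of Lemma~\ref{lem:value}}
\begin{proof}
Let $V(\sigma)$ be the supremum of the discounted token value over all infinite sequences of participation sets played from $\sigma$. Then $V(\sigma)=\max_P\{v(d(\sigma_P))+\delta V(\sigma^P)\}$, where $\sigma^P$ is the profile after $P$ is played.

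Fix an equilibrium. For a node $h$ in round $t$, let $W(h)$ be the expectation of $\sum_{r\ge0}\delta^rv(\TM d{t+r})$ given $h$. The continuation payoff of player $i$ is $\tm{\sigma_i}W(h)$ plus a term between $0$ and $\sum_r(r+1)\delta^rv(n)=v(n)H^2$. So every action used with positive probability maximizes $W$ up to $v(n)H^2/L$.

Put $\eta=n\,v(n)H^2/L$. Let $h$ be the first node of a round, and let $hP$ be the node where the declarations of that round have produced $P$. Adding the errors of the $n$ moves gives $W(h)\ge W(hP)-\eta$ for every $P$. It also gives $W(hP)\ge W(h)-\eta$ for every $P$ that has positive probability.

Let $\Gamma$ be the supremum of $V-W$ over all first nodes of rounds, which is finite. The first inequality, applied to a set attaining $V$, gives $\Gamma\le\delta\Gamma+\eta$, so $\Gamma\le\eta H$. The second then shows that, on an equilibrium path,
\[
v(\tm d)+\delta V(\TM\sigma{t+1})\ge V(\tm\sigma)-\eta(H+1).
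\]
Iterating, the discounted value of the path from round $t$ is at least $V(\tm\sigma)-\eta H(H+1)\ge V(\tm\sigma)-\varepsilon/2$. The rounds after the window contribute at most $\varepsilon/2$, and every plan has value at most $V(\tm\sigma)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:order}}
Write $S_j(y)=y_1+\dots+y_j$, and let $\ell_j(y)$ be the largest-share index of $[j]$ at $y$. Given an ordered profile $\sigma$, cut $[n]$ into intervals, called \emph{blocks}, after each $j$ with $\sigma_{j+1}>\sigma_j+N$.

\begin{lemma}\label{lem:ceil}
Let $\sigma$ be ordered with $\sigma_1\ge L$. There are integers $1\le c_j\le j$, called \emph{ceilings}, with the following properties.
\begin{enumerate}[label=(\alph*),topsep=1pt,itemsep=1pt]
\item At every $y$ near $\sigma$ we have $\ell_j(y)\in\{c_j-1,c_j\}$, and every set with winner $j$ has index at most $\ell_j(y)$.
\item $c_{j+1}\le c_j+1$, with equality if $j$ and $j+1$ lie in the same block.
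\item $c_j=1$ if $S_j(\sigma)/\sigma_j<4/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\phi_j=S_j(\sigma)/\sigma_j\in[1,j]$. Choose $\omega\in[1/3,2/3]$ such that every $\phi_j+\omega$ is at distance at least $1/(7n)$ from the integers. This is possible because the excluded values have measure at most $2/7$. Let $c_j=\lfloor\phi_j+\omega\rfloor$. Then (c) holds, and $|\phi_j-c_j|\le2/3$ gives the first part of (a).

Next, $\phi_{j+1}=1+\phi_j\sigma_j/\sigma_{j+1}$ is at most $\phi_j+1$, and within a block it is at least $\phi_j+1-nN/L$. Since $nN/L<1/(7n)$, this gives (b).

Finally let $\max P=j$ and $y^*=\max_{i\le j}y_i\le y_j+N$. If some member of $P$ holds $y^*$, the second part of (a) is clear. Otherwise the ratio of $P$ is at most $(S_j(y)-y^*)/y_j\le(S_j(y)/y^*-1)(1+N/L)\le S_j(y)/y^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
We use induction on the round. Let the current profile $\sigma$ be ordered. Let $y^0=\sigma,y^1,\dots$ be the profiles in the window, let $w_r$ be the winners, and put $e_r=\ell_{w_r}(y^r)$. Lemma~\ref{lem:ceil} gives $e_r\ge d_r$. Hence $e_0=d_0$, since otherwise the plan $([w_r])_r$ dominates. It remains to show that $y^1$ is ordered.

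\smallskip\noindent\emph{Ordered copies of the window.} Fix $J\le n$. For integers $h\ge0$ define
\[
f^r_J(h)=\max_{0\le j\le J}\big(hj-S_j(y^r)\big).
\]
This function is convex, with integer slopes rising from $0$ to $J$. So $f_J^r(h)=\sum_{i\le J}(h-z_i)^+$ for a unique ordered integer vector $z=z^r$, and $f_J^r(h+1)-f_J^r(h)$ counts its entries that are at most $h$. We have $z^0=(\sigma_1,\dots,\sigma_J)$. Evaluating at $h=z_j$ gives
\begin{equation}\label{eq:prefix}
S_j(z^r)\le S_j(y^r)\qquad(j\le J).
\end{equation}

A round with $w_r>J$ leaves $z$ unchanged. Suppose that $w_r\le J$. The smallest maximizer $\iota(h)$ in the definition of $f_J^r(h)$ is nondecreasing in $h$. Let $h_0\ge L$ be the largest $h$ with $\iota(h)<w_r$. The round lowers $f_J(h)$ by one for $h>h_0$ and leaves the other values unchanged. So exactly one entry of $z$ changes: entry $p=f_J^r(h_0+1)-f_J^r(h_0)$ rises from $h_0$ to $h_0+1$. We regard this as playing the set $[p]$, and call the resulting sequence of rounds the \emph{$J$-copy}. With $j_0=\iota(h_0)$, the index of this round is
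\begin{equation}\label{eq:copy}
e_r^J=p+\big\lfloor-f_J^r(h_0)/h_0\big\rfloor=p-j_0+\big\lfloor S_{j_0}(y^r)/h_0\big\rfloor .
\end{equation}
Since $j_0<w_r$ is a maximizer, $y^r_{j_0+1}\ge h_0$. Thus the largest stake in $[w_r]$ is at least $h_0$, and $e_r\le w_r-j_0+\lfloor S_{j_0}(y^r)/h_0\rfloor$. Therefore
\begin{equation}\label{eq:rank}
e_r^J-e_r\ge p-w_r .
\end{equation}

The players $p$ and $w_r$ lie in the same block. Indeed, if $j<J$ ends a block then $\iota(\sigma_{j+1})=j$, so $w_r>j$ and $p>j$ are both equivalent to $h_0\ge\sigma_{j+1}$. Now fix a block $B$ and an initial segment of the window, and consider its rounds with $w_r\in B\cap[J]$. By~\eqref{eq:prefix}, for each $j$ the event $p\le j$ occurs in no more of these rounds than $w_r\le j$ does. So $\sum p\ge\sum w_r$, and~\eqref{eq:rank} gives
\begin{equation}\label{eq:linear}
\textstyle\sum e_r^J\ge\sum e_r\quad\text{over these rounds.}
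\end{equation}

\smallskip\noindent\emph{Comparing two copies.} Suppose that in round $r$ the $n$-copy raises a player $p\le J$ from $h$ to $h+1$. We claim that the $J$-copy makes the same move in some round $r'\le r$, and that $e^J_{r'}\le e^n_r$.

The maximizer $j_0<w_r$ for $f_n^r(h)$ satisfies $j_0\le f_n^r(h+1)-f_n^r(h)=p\le J$. Hence $f_J(h)=f_n(h)$ both before and after round $r$. Also $f_J(h+1)\le f_n(h+1)$. So after round $r$ the $J$-copy has at most $p-1$ entries that are at most $h$. Its entry $p$ started at $\sigma_p\le h$, so $r'$ exists. Since $f_J^{r'}(h)\ge f_J^r(h)=f_n^r(h)$, the claim follows from~\eqref{eq:copy}.

\smallskip\noindent\emph{Concave values.} We show that for every integer $\kappa$ and every initial segment of the window,
\begin{equation}\label{eq:short}
\textstyle\sum(\kappa-e_r^n)^+\le\sum(\kappa-e_r)^+ .
\end{equation}
It suffices to treat the rounds of one block $B$. Winners whose ceiling exceeds $\kappa$ contribute nothing to either side. If there are other members of $B$, they form a set $B\cap[J]$ with $J\in B$. Their rounds have index at most $\kappa$ in the window and in both copies. By the claim, the contribution of $B$ in the $n$-copy is at most its contribution in the $J$-copy. By~\eqref{eq:linear}, the latter is at most its contribution to the right side. This proves~\eqref{eq:short}.

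On $\{1,\dots,n\}$, a concave $v$ has the form $v(k)=v(n)-\sum_\kappa\alpha_\kappa(\kappa-k)^+$ with all $\alpha_\kappa\ge0$. Hence every partial sum of $v(e_r^n)-v(d_r)$ is nonnegative. If $y^1$ is not ordered, then the first winner $p$ of the $n$-copy differs from $w_0$, and~\eqref{eq:prefix} gives $p>w_0$. By~\eqref{eq:rank} the $n$-copy then dominates the window, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ratchet}}
We first show that a best available round is never postponed. Note that in an ordered profile, $\sigma_j=\sigma_{j+1}$ implies $\ell_{j+1}(\sigma)=\ell_j(\sigma)+1$.

\begin{lemma}\label{lem:wait}
Under Assumption~\ref{ass:main}, let $\sigma$ be the current profile on an equilibrium path. Let $j=n$ or $\sigma_j<\sigma_{j+1}$, and let $J\in\{j,n\}$. Suppose that the current winner is in $[J]$, and that every round of the window with winner in $[J]$ has index at most $\ell_j(\sigma)$. Then $d_0=\ell_j(\sigma)$.
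\end{lemma}
\begin{proof}
Suppose that $d_0<k:=\ell_j(\sigma)$. Let $0=r_0<\dots<r_q$ be the rounds of the window with winner in $[J]$, up to and including the first win of $j$ if there is one. Consider the plan in which $j$ wins round $0$, the winner of round $r_i$ wins round $r_{i+1}$ for $i<q$, and all other winners are unchanged. Each winner $w$ plays the set $[w]$.

A moved round sees the same stakes in $[J]$ as before, except for one more token held by $j$. An unmoved round either sees the same profile as before, or has a winner above $J$ and sees one token transferred to $j$ from within $[J]$. If the winner is below $j$, her index is unaffected. If she is above $j$, the total stake of her set does not fall, and its largest stake does not rise because $\sigma_j+1\le\sigma_{j+1}$. So no index falls.

Consequently, from round $r_i$ until the next listed round (or the end of the window), the partial sum of the gains is at least $v(k)-v(d_{r_i})\ge0$. The plan dominates the window, a contradiction.
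\end{proof}

Apply this with $J=n$ to the largest $j$ with $\ell_j(\tm\sigma)=\tm M$. We obtain:
\begin{equation}\label{eq:top}
\text{if all indices in the window at $t$ are at most $\tm M$, then $\tm d=\tm M$.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ratchet}]
Suppose that $\TM M{t-1}<K\le\tm M$, so that $K\ge2$. It suffices to show that the capacity drops below $K$ again before it exceeds $K$.

The integers $S_j-K\sigma_j$ are negative at round $t-1$ and rise by at most one per round. So they are at most $0$ at round $t$, and less than $L$ during the next $2^n+N$ rounds. The capacity is at most $K$ throughout that period.

Suppose that it equals $K$ in the first $2^n$ of these rounds. By~\eqref{eq:top} they all have index $K$. Let $u_j$ be the number of them won by $j$. At the last of her wins we have $S_{j-1}\ge(K-1)\sigma_j$, while at round $t$ the reverse weak inequality holds. Hence $(K-1)(u_j-1)\le u_1+\dots+u_{j-1}$. By induction $u_1+\dots+u_j\le2^j-1$, which is a contradiction for $j=n$.
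\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
(i) Suppose that a set $P$ has just been played with index at least $K$. Let each other member of $P$ win once by participating alone. Then all members have gained one token. Equal increments do not raise the share of the $k$ largest members, for any $k$, so $P$ again has index at least $K$. Thus some plan has a round of index at least $K$ among its first $n$ rounds, and index at least $1$ in all others. The same is true at round $1$. If the window had no round of index at least $K$, this plan would gain at least the difference between the two sides of~\eqref{eq:cliff}, contradicting~\eqref{eq:opt}.

(ii) Let $m$ be the weakest player whose wins have positive upper density. There are $\rho>0$ and arbitrarily large $T$ such that $m$ wins at least $2\rho T$ of the first $T$ rounds, while the weaker players hold $o(T)$ tokens. For large $T$, the later half of these wins have index $1$. So rounds of index $1$ have positive upper density.

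Let $t$ be such a round, and let $K\ge\tm M$ be the largest index of any set $P$ at any profile near $\tm\sigma$. We may assume that $K\ge3$. The set $P$ has index at least $K-1$ at every profile near $\tm\sigma$. For the largest-share index, this holds because its ratio varies by at most $2nN/L<1$. For a $\tau$-decentralization index, it holds because passing from the $K-1$ to the $K-2$ largest members removes at least $L>2N$ tokens.

The plan that always plays $P$ therefore gains at least $v(K-1)-v(1)$ in the first round, and loses at most $\Delta_K$ in each later round. By concavity and~\eqref{eq:opt},
\[
(K-2)\Delta_K\le v(K-1)-v(1)\le(H-1)\Delta_K+\varepsilon<H\Delta_K .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $m$ be the weakest player who wins infinitely often. Choose a round $t$ won by $m$, so late that no weaker player ever wins again and $\sigma=\tm\sigma$ satisfies $S_m(\sigma)/\sigma_m<4/3$. Take the ceilings of Lemma~\ref{lem:ceil} at $\sigma$. Then $c_m=1$ and $d_0=1$.

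Put $C=\max_{j\ge m}c_j$. Every index in the window is at most $C$, so~\eqref{eq:top} gives $\tm M<\max\{C,2\}$. By Lemma~\ref{lem:ratchet}, $K_\infty\le\max\{C,2\}$. Both inequalities of the theorem are trivial for $K\le3$ and monotone in $K$. It therefore suffices to prove them for $C$, assuming that $C\ge4$.

Give round $r$ of the window weight $\delta^r$, and define:
\begin{itemize}[topsep=1pt,itemsep=0pt]
\item $F_k$, the total weight of the rounds of index at most $k$;
\item $Y_j$, the total weight of the rounds with winner in $[j]$;
\item $T_j$, the total weight of the rounds won by $j$ at index $c_j$;
\item $G_k=\sum_r\delta^r(k-d_r)^+=F_1+\dots+F_{k-1}$.
\end{itemize}
We have $1\le F_k\le H$ for $k\ge1$. For $1\le k\le C$, let $a_k$ be the first player $j\ge m$ with $c_j=k$. By Lemma~\ref{lem:ceil}(b) these players exist, $m=a_1<\dots<a_C$, and all players from $m$ to $a_k-1$ have ceiling below $k$.

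\smallskip\noindent\emph{Step 1: wins at the ceiling need support.} Call $j>m$ a \emph{leader} if $c_j\ge2$ and $c_j\ge c_i$ for all $m\le i\le j$. We claim that every leader has $\ell_j(\sigma)<c_j$. Otherwise take the last leader with $\ell_j(\sigma)=c_j$. If $\sigma_{j+1}=\sigma_j$, then $j+1$ would be a later one. So Lemma~\ref{lem:wait} applies with $J=j$ and gives $d_0=c_j\ge2$, a contradiction.

Thus a leader starts with $S_{j-1}(\sigma)<(c_j-1)\sigma_j$. Her $(q+1)$-st win at index $c_j$ must be preceded by more than $(c_j-1)q$ wins of weaker players, and she does not win round $0$. By~\eqref{eq:abel} and $\Pr[R>1]=\delta$,
\begin{equation}\label{eq:support}
T_j\le\delta+\frac{Y_{j-1}}{c_j-1}.
\end{equation}

For $2\le k<C$, let $m_k\ge1$ be the number of players from $m$ to $a_{k+1}-1$ who have ceiling $k$. All of them are leaders. A round won by a player below $a_{k+1}$ either has index below $k$ or is counted by $T_j$ for one of these players. Let $Z_q$ be $F_{k-1}$ plus the sum of $T_j$ over the first $q$ of them. By~\eqref{eq:support}, $Z_q\le1+\frac k{k-1}Z_{q-1}$. Solving this recursion gives
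\begin{equation}\label{eq:run}
Y_{a_{k+1}-1}\le Z_{m_k}\le(F_{k-1}+k-1)\Big(\frac k{k-1}\Big)^{m_k}-(k-1).
\end{equation}

\smallskip\noindent\emph{Step 2: withdrawing support.} Let $2\le k<C$, and suppose that $a=a_{k+1}$ is the last player of its block. Consider the plan that plays $[a]$ in every round that has winner below $a$ or index below $k$. In every other round it plays $[w]$, where $w$ is the original winner.

The set $[a]$ always has index at least $k$, and the replaced rounds had index at most $k$. By concavity they gain at least $\Delta_{k+1}G_k$ in total. The rounds originally won by $a$ lose at most $\Delta_{k+1}T_a$. A remaining round has a winner $w>a$ and loses nothing. Indeed, tokens have only been redirected to $a$, so $S_w$ has not fallen, and the stake of $a$ is at most $\sigma_a+N<\sigma_w$.

By~\eqref{eq:opt}, $G_k-T_a\le\varepsilon/\Delta<1-\delta$. Together with~\eqref{eq:support}, this gives
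\begin{equation}\label{eq:cut}
k\,(G_k-1)<Y_{a_{k+1}-1}\le F_k .
\end{equation}

\smallskip\noindent\emph{Step 3: inequality~\eqref{eq:cut} holds for all $2\le k<C$.} We show by downward induction that $a_k$ ends its block for $3\le k\le C$. For $k=C$ this follows from Lemma~\ref{lem:ceil}(b) and the maximality of $C$. Suppose that $k\ge3$, and that $a_{k+1}$ ends its block but $a_k$ does not. Then $a_{k+1}=a_k+1$, so $m_k=1$. Now~\eqref{eq:run} and~\eqref{eq:cut} give
\[
G_k<1+\frac1k+\frac{F_{k-1}}{k-1}\le\frac43+\frac{F_{k-1}}2 .
\]
But $G_k\ge1+F_{k-1}$ and $F_{k-1}\ge1$, a contradiction.

\smallskip\noindent\emph{Step 4: the two bounds.} Since $G_{k+1}=G_k+F_k$, inequality~\eqref{eq:cut} gives $G_{k+1}-1>(k+1)(G_k-1)$. As $G_3\ge2$, we get $G_k-1\ge k!/6$ for $3\le k\le C$. Applying~\eqref{eq:cut} with $k=C-1$,
\[
H\ge F_{C-1}>(C-1)(C-1)!/6 .
\]
For $3\le k<C$ we have $F_{k-1}+k-1\le G_k+1\le3(G_k-1)$. So~\eqref{eq:run} and~\eqref{eq:cut} give $(k/(k-1))^{m_k}>k/3$, and hence $m_k\ge(k-1)\ln(k/3)$. Different values of $k$ count different players, so $n\ge\sum_{k=3}^{C-1}m_k$.
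\end{proof}

\subsection{Proof of Theorem~\ref{thm:ladder}}
\begin{proof}
\emph{The ladder.} We define targets $c_j$, prices $\lambda_j$ and stakes $x_j$. Start with $c_1=1$, $\lambda_1=0$ and $x_1=1$. For $j\ge2$, let $c_j=c_{j-1}+1$ if $\lambda_{j-1}\le1/(2c_{j-1})$, and let $c_j=c_{j-1}$ otherwise. Then set
\[
\lambda_j=(\lambda_{j-1}+c_j-c_{j-1})\Big(1-\frac1{c_j}\Big),\qquad x_j=\frac{S_{j-1}(x)}{c_j-1}.
\]
Stop at the first $n$ with $c_n=K$, and scale $x$ to be integral. We have $S_j(x)=c_jx_j$, so $x_j/x_{j-1}=c_{j-1}/(c_j-1)\ge1$ and $x$ is ordered.

The first player with target $k\ge2$ has price between $1/2$ and $1-1/(2k)$. For $k<K$, the prices then fall by the factor $1-1/k$ until they enter the interval $(1/(4k),1/(2k)]$. Hence
\begin{equation}\label{eq:prices}
\frac1{4K}\le\lambda_j\le1-\frac1{2K}\qquad(j\ge2).
\end{equation}
Also, the number $n_k$ of players with target $k$, for $2\le k<K$, satisfies $(k/(k-1))^{n_k-1}<4k$. This gives $n_k<1+k\ln(4k)$, and so the stated bound on $n$. It also gives $A:=\prod_{j\ge2}c_j/(c_j-1)\le8^KK!$. Put $D=156Kn$. The hypothesis on $H$ implies that $H\ge10AKD^2$.

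\smallskip\noindent\emph{Slack and potential.} For $j\ge2$, define the \emph{slack} $s_j(y)=S_{j-1}(y)/(c_j-1)-y_j$. It is linear in $y$ and vanishes at $x$. At an ordered profile, $\ell_j(y)\ge c_j$ exactly when $s_j(y)\ge0$. A win of $j$ lowers $s_j$ by one, a win of a weaker player raises it by at most one, and other wins leave it unchanged. The identity $S_j(u)=\frac{c_j}{c_j-1}S_{j-1}(u)-s_j(u)$ shows that for every $u\ge0$ and every $i\ge1$,
\begin{equation}\label{eq:amp}
S_n(u)\le A\Big(S_i(u)+\sum_{j>i}s_j(u)^-\Big).
\end{equation}

Call a profile $\sigma$ on the equilibrium path \emph{good} if $\|s(\sigma)\|_1\le D$ and $s_j(\sigma)\ge-1$ for all $j\ge2$. The initial profile is good, and all profiles on the path are ordered by Lemma~\ref{lem:order}. If the initial multiple of $x$ is large enough, then $\ell_j(y)\in\{c_j-1,c_j\}$ at every $y$ near a good profile. We show that a good profile is followed by another within $H$ rounds.

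Let $\Phi=\sum_{j\ge2}\lambda_js_j$ and $g_j=c_j-\lambda_j$. The recursion for $\lambda_j$ gives $g_j-g_{j-1}=\lambda_j/(c_j-1)$. So a win of $w$ changes $\Phi$ by $g_n-g_w-\lambda_w=g_n-c_w$. Call a round won by $w$ a \emph{miss} if its index is $c_w-1$. For a plan of sets $[w]$ from a good profile, let $\Phi_r$ and $\Pi_r$ be the potential and the number of misses after $r$ rounds. The indices of the first $r$ rounds then sum to
\begin{equation}\label{eq:account}
g_nr+\Phi_0-\Phi_r-\Pi_r .
\end{equation}
By~\eqref{eq:abel}, the value of the plan is a constant minus $\E[\Phi_R+\Pi_R]$. By Lemma~\ref{lem:order}, the same formula applies to the window.

\smallskip\noindent\emph{A comparison plan.} From a good profile $\sigma$, let the strongest player $j\ge2$ with $s_j\ge0$ win, or player $1$ if there is none. This keeps the profile ordered. Indeed, the winner $j$ has $S_j\ge c_jy_j$, so $y_j=y_{j+1}$ would imply $s_{j+1}\ge0$. The plan therefore has no misses, and all slacks stay at least $-1$.

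A slack rises only while it is negative. Hence $\Phi\le D+n$ throughout, and $\Phi\le n$ from the moment when player $1$ is first chosen. The tokens $u$ issued before that moment satisfy $u_1=0$ and $s_j(u)^-\le1+|s_j(\sigma)|$. By~\eqref{eq:amp} there are at most $A(D+n)$ of them. For this plan, then,
\[
\E[\Phi_R+\Pi_R]\le n+D\cdot\frac{A(D+n)}H\le n+1 .
\]
By~\eqref{eq:opt}, the equilibrium window satisfies $\E[\Phi_R+\Pi_R]\le n+2$.

\smallskip\noindent\emph{Return to a good profile.} Let $y^r$ be the profiles in the equilibrium window. Every win at negative slack is a miss, so $\sum_js_j(y^r)^-\le n+\Pi_r$. By~\eqref{eq:prices},
\[
\Phi_r+\Pi_r\ge\frac1{4K}\Big(\sum_js_j(y^r)^++2\Pi_r\Big)-n .
\]
Thus $X_r:=\|s(y^r)\|_1+\Pi_r\le4K(\Phi_r+\Pi_r+n)+n$, and so $\E X_R\le13Kn=D/12$.

For $1\le r\le H$ we have $\Pr[R=r]\ge1/(3H)$. So at most $H/4$ of these times have $X_r>D$, and at least $H/2$ have $X_r\le D$. At the latter times, $\Pi_r$ takes at most $D+1$ values. Hence two of them, $r<r'$, satisfy
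\[
\Pi_r=\Pi_{r'}\qquad\text{and}\qquad r'-r\ge\frac H{2D+2}-1>2AKD .
\]
Put $u=y^{r'}-y^r$, so that $\|s(u)\|_1\le2D$. If $u_i=0$ for some $i\ge2$, then $S_i(u)=(c_i-1)s_i(u)$, and~\eqref{eq:amp} gives $r'-r=S_n(u)\le2AKD$, a contradiction. So every player $i\ge2$ wins between times $r$ and $r'$, and none of these rounds is a miss. It follows that all slacks at $y^{r'}$ are at least $-1$, so $y^{r'}$ is good.

\smallskip\noindent\emph{Conclusion.} The path splits into cycles between good profiles, each of length greater than $2AKD$ and at most $H$. Every profile is near a good one, so the capacity is always $K-1$ or $K$. In each cycle, player $n$ wins at index $K$, and there are at most $D$ misses. Since $\Phi$ is bounded at good profiles, \eqref{eq:account} shows that the lower limit of the average index is at least $g_n-1/(2AK)$. This exceeds $K-1$, because $g_n\ge K-1+1/(2K)$ and $A\ge2$.
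\end{proof}

\end{document}
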